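# Minimizing Total Biharmonic Distance within a Constant Factor by Adding Exactly $k$ Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The total biharmonic distance of a connected $n$-vertex graph is $n$ times the sum of the inverse squares of its nonzero Laplacian eigenvalues. It measures the robustness of noisy second-order consensus. Zhou and Zhang posed the problem of minimizing it by adding $k$ edges, and gave a greedy algorithm whose guarantee depends on the graph. We give a randomized polynomial-time constant-factor approximation for this problem. For every connected unweighted graph and every budget $k$, with all nonexistent edges as candidates, the algorithm adds exactly $k$ edges. With high probability, the resulting total biharmonic distance is at most an absolute constant times the optimum. The proof shows that an optimal solution can be flattened into stars, which we then recover approximately by convex programming. The constant and the degree of the running time are large.

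## 1 Introduction

Biharmonic distance [2] is a variant of resistance distance that gives more weight to the global structure of a graph. The sum of its squares over all vertex pairs is the total biharmonic distance $B(G)$. This quantity determines the steady-state variance of second-order consensus under noise [3, 4], so smaller values mean more robust networks.

Zhou and Zhang [1] asked how to minimize $B(G)$ by adding $k$ nonexistent edges. They showed that the objective is monotone but not supermodular. For the greedy algorithm they guaranteed a fraction of order $(\lambda_2/n)^5$ of the optimal decrease, where $\lambda_2$ is the algebraic connectivity. Their work leaves open whether the minimum can be approximated within a factor independent of the graph.

For the Kirchhoff index and for algebraic connectivity, recent constant-factor theorems allow a constant multiple of the budget [8, 9]. An exact budget brings a different difficulty. Suppose a graph has nearly $k$ weakly attached clusters. Each cluster needs an edge, so only the far ends of the edges remain to be chosen. Attaching a cluster to a vertex lends that vertex the cluster's weak connection, but also burdens it with the cluster's size. These effects accumulate over many edges, and few spare edges are available to correct them.

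Our contributions are as follows.

- We give a randomized polynomial-time constant-factor approximation for the problem of [1] (Theorem 3.1). It uses exactly $k$ distinct new edges, has no additive error, and applies to all connected unweighted graphs.
- We prove a structure theorem for optimal solutions (Lemmas 3.5 and 3.6). Apart from a controlled remainder, their edges form a forest on efficiently computable clusters, and this forest can be flattened into stars.
- We show that the trade-off between the connection and the burden contributed by each cluster is captured, up to a constant, by a convex program (Lemmas 4.4 and 4.6).

## 2 Preliminaries

### 2.1 Notations

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The letters $c,C$ denote positive absolute constants. We use two sufficiently large constants, first $\gamma$ and then $\Lambda$. Implicit constants never depend on $\Lambda$. They may depend on $\gamma$, except in the estimates used to choose $\gamma$.

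For a measure $\mu$, let $\mu[f]=\sum_x\mu(x)f(x)^2$ and $\operatorname{Var}_\mu(f)=\min_a\mu[f-a]$.

Let $M,X$ be quadratic forms with $X$ positive semidefinite. The eigenvalues of $M$ relative to $X$ are those of $X^{-1/2}MX^{-1/2}$. We work modulo the null space of $X$, on which $M$ must vanish. Let $\|M\|_X^2$ be the sum of the squared eigenvalues, and let $N(M,X;t)$ count those that are at least $t$. We use the following standard facts without further mention.

- $\|\cdot\|_X$ is a Euclidean norm, and it does not increase when $X$ grows.
- If $M=\sum_i\ell_i^2$ for linear functionals $\ell_i$, then $\|M\|_X^2=\sum_{i,j}\langle\ell_i,\ell_j\rangle^2$ in the inner product dual to $X$.
- If $M\ge0$, then $\|M\|_X^2=\int_0^\infty2tN(M,X;t)\,dt$, and this is convex in $X$. Imposing $r$ linear constraints lowers $N$ by at most $r$.
- If a linear map $\Phi$ satisfies $0\le M\le M'\circ\Phi$ and $X'\circ\Phi\le X$, then $N(M,X;t)\le N(M',X';t)$.

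### 2.2 Graph and Related Matrices

Let $G=(V,E)$ be a connected simple unweighted graph with $n$ vertices. For a set $T$ of nonexistent edges, let $G_T=(V,E\cup T)$ have Laplacian $L_T$. Put $\|f\|^2=\sum_{v\in V}f(v)^2$ and $\operatorname{Var}(f)=\min_a\|f-a\|^2$. Then
$$B(G_T)=n\operatorname{Tr}(L_T^{2\dagger})=n\|\operatorname{Var}\|_{L_T}^2 .$$

Attach to each vertex $n$ pendant *ports*, each by an edge of conductance $2$. Identifying two ports has the effect of a unit edge between their vertices. Vertices and ports are together called *nodes*. Let $L$ be the Laplacian of this network, and let $\mathcal E(f)=f^\top Lf$. Ports do not contribute to $\|f\|$.

We use basic electrical network theory [15], including the maximum principle. We have $\mathcal E(\min(f,g))\le\mathcal E(f)+\mathcal E(g)$. Functions with disjoint supports satisfy $\mathcal E(\sum f_i)\le2\sum\mathcal E(f_i)$. Minimizing the energy with prescribed values at a set of terminals gives a Laplacian form on the terminals, the Schur complement. Its weight between $a$ and $b$ is the current entering $a$ when $b$ has potential $1$ and all other terminals have potential $0$.

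The next lemma is the standard ground-state transform.

**Lemma 2.1.** *Let $z,\lambda$ be nonnegative measures, viewed also as diagonal matrices, and let $0\le w\le1$. If $(L+z+\lambda)w=\lambda$ wherever $w\chi\ne0$, then*
$$\mathcal E(w\chi)+z[w\chi]\le\mathcal E(\chi)+\lambda[\chi].$$

*Proof.* With conductances $c_{xy}$,
$$\mathcal E(w\chi)=\sum_{xy}c_{xy}w(x)w(y)(\chi(x)-\chi(y))^2+\sum_x\chi(x)^2w(x)(Lw)(x).$$
Where $w\chi\neq0$ we have $wLw+zw^2=\lambda w(1-w)\le\lambda$. ∎

## 3 Problem Formulation

### 3.1 Problem Statement

**Problem 1** ([1]). Given $G$, the set $Q$ of all its nonexistent edges, and $1\le k\le|Q|$, find $T\subseteq Q$ with $|T|=k$ that minimizes $B(G_T)$.

**Theorem 3.1.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. For every instance of Problem 1, the algorithm returns $T\subseteq Q$ with $|T|=k$, and with probability at least $1-2^{-n}$,*
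$$B(G_T)\le C\min_{T'\subseteq Q,\ |T'|=k}B(G_{T'}).$$

Fix an optimal set $T^*$. The algorithm guesses the power of two $\sigma$ with $\sigma/2<\sqrt{B(G_{T^*})/n}\le\sigma$. Put $\theta=\Lambda\sigma$. We will achieve $B(G_T)\lesssim n\theta^2$.

Represent the edges of $T^*$ by disjoint pairs of ports, called their *ends*. A function is *admissible* if it agrees on the two ends of every edge. On admissible functions, $\|\operatorname{Var}\|_{\mathcal E}\le\sigma$.

Let $N^*(t)=1+N(\operatorname{Var},L_{T^*};t)$. A space of admissible functions with $\|f\|^2\ge t\mathcal E(f)$ has dimension at most $N^*(t)$. Admissibility imposes $k$ constraints, so
$$\text{every space on which }\|f\|^2\ge t\mathcal E(f)\text{ has dimension at most }k+N^*(t).\tag{1}$$

### 3.2 Cores and Cells

For a set $K$ of ports and a port $x\notin K$, define
$$\operatorname{cap}(x,K)=\min\{\mathcal E(f):f(x)=1,\ f|_K=0\},$$
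$$\kappa_\tau(x)=\min\{\mathcal E(f)+\|f\|^2/\tau:f(x)=1\}.$$
For $s\in K$, let $h_s$ equal $1$ at $s$, vanish on $K-s$, and be harmonic elsewhere. Put $d_s=\mathcal E(h_s)=\operatorname{cap}(s,K-s)$. Define
$$Z_s^i=\{h_s>1-i/20\}\quad(1\le i\le10),\qquad g_s^i=\min\{1,(20h_s-19+i)_+\}\quad(1\le i\le9).$$
Thus $g_s^i=1$ on $Z_s^i$, and $g_s^i$ is supported in $Z_s^{i+1}$. The *cells* $Z_s^{10}$ are disjoint because $\sum_sh_s=1$. Let $\mathcal E_s$ be the energy of the edges inside the cell of $s$.

**Lemma 3.2.** *We have $\mathcal E(g_s^i)\le20d_s$, and $\mathcal E(g_s^i(f-f(s)))\le42\,\mathcal E_s(f)$ for every $f$.*

*Proof.* Drop the indices. First, $\mathcal E(g)\le20g^\top Lh=20d_s$.

For the second bound, assume $f(s)=0$. On an edge $xy$ with $h(x)\ge h(y)$, write $\nabla(gf)=g(y)\nabla f+f(x)\nabla g$. The first term has energy at most $\mathcal E_s(f)$.

Decompose the current of $h$ into weighted paths from $s$ along which $h$ decreases. On each path, $\sum(\nabla g)^2/|\nabla h|\le20$. By Cauchy–Schwarz, every node $x$ of the path inside the cell satisfies
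$$f(x)^2\le\sum(\nabla f)^2/|\nabla h|,$$
where the sum runs over the edges of the path inside the cell. Summing with the path weights bounds the energy of the second term by $20\mathcal E_s(f)$. ∎

To *reset* $f$ to values $a_s$ at level $i$ on some cells means to replace it by $f+\sum_sg_s^i(a_s-f)$. By Lemma 3.2, the new energy is
$$\lesssim\mathcal E(f)+\sum_sd_s(a_s-f(s))^2.\tag{2}$$

Call $s\in K$ *strong* at scale $\tau$ if $\kappa_\tau(s)\ge\gamma d_s$. In that case
$$\|g_s^i\|^2\ge\tau(\kappa_\tau(s)-20d_s)\ge\tau\kappa_\tau(s)/2\ge\gamma\tau d_s/2.\tag{3}$$
Hence all combinations $f=\sum c_sg_s^i$ over strong ports satisfy $\|f\|^2\ge\tau\mathcal E(f)$. By (1), there are at most $k+N^*(\tau)$ strong ports. We can find a set that nearly attains this bound and still leaves some budget.

**Lemma 3.3.** *In polynomial time one can find $\tau=\theta/2^i$ with $i\ge0$, and a nonempty set $K$ with at most one port per vertex, such that the following hold for $J=\theta^2/\tau^2$.*

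1. *Every port $x\notin K$ satisfies $\kappa_\tau(x)\lesssim\operatorname{cap}(x,K)$.*
2. *The set $S$ of strong ports of $K$ has size at least $k+1-7J$.*
3. *Either $J\ge4$ and $|K|\le k+1-J/4$, or $J=1$ and $|S|=|K|=k+1$.*

The proof is in Appendix A.1. We call $K$ the *core*, and call it *tight* in the second case of item 3. From now on $K$ and $\tau$ are fixed, and the ends of $T^*$ are chosen outside $K$.

For $s\in S$, let $\eta_{s,1}\ge\eta_{s,2}\ge\cdots$ be the eigenvalues of $\|\cdot\|^2$ relative to $\mathcal E$ on functions supported in $Z_s^9$. If $|K|=1$, we count the constant function, with $\eta_{s,1}=\infty$.

Choose the port $o_s\in Z_s^9$ for which the extra constraint $f(o_s)=0$ leaves the smallest top eigenvalue, and call that eigenvalue $\beta_s$. We call $o_s$ the *gate* of $s$, and we call $s$ *light* if $\beta_s<\tau$. The *mass* of $s$ is $m_s=|V\cap Z_s^8|$. By (3), $m_s\ge\gamma\tau d_s/2$.

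**Lemma 3.4.** *If $s$ is light, then $o_s\in Z_s^1$ and $|V\cap Z_s^3|\ge m_s/2$. Moreover, for every $f$,*
$$\mathcal E(g_s^8(f-f(o_s)))+\kappa_\tau(s)(f(s)-f(o_s))^2\lesssim\mathcal E_s(f).$$

*Proof.* Let $b=g_s^8(f-f(o_s))$. Lightness gives $\|b\|^2\le\tau\mathcal E(b)$, so $\kappa_\tau(s)b(s)^2\le2\mathcal E(b)$. Lemma 3.2 gives
$$\mathcal E(b)\le84\mathcal E_s(f)+40d_sb(s)^2\le84\mathcal E_s(f)+(80/\gamma)\mathcal E(b).$$
This proves the inequality. Taking $f=h_s$ gives $(1-h_s(o_s))^2\le C/\gamma$, and then $\sum_{V\cap Z_s^8}(1-h_s)^2\le Cm_s/\gamma$. The other claims follow for large $\gamma$. ∎

### 3.3 Properties of an Optimal Solution

The following pruning process is used only in the analysis. Fix $t\le\tau$. Call $s\in S$ *good* if $\beta_s<t$, and *bad* otherwise.

Each pruned port $r$ will have an associated port $p_r$. It is a *child* of $s$ if $p_r\in Z_s^4$, and a *rider* of $s$ if $p_r\in Z_s^4\setminus Z_s^3$. Let $\hat m_r$ be the total mass of $r$ and its descendants.

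Starting with all edges of $T^*$, repeatedly prune a good port $s$ that satisfies both of these conditions:

1. Exactly one end of the remaining edges lies in $Z_s^5$, and it lies in $Z_s^2$.
2. Every $b$ supported in $Z_s^5\setminus Z_s^2$ satisfies
$$\sum_{r\text{ rider of }s}\hat m_rb(p_r)^2\le\tau\mathcal E(b).\tag{4}$$

Pruning $s$ deletes the edge in condition 1, and $p_s$ is its other end. Let $P$ be the set of pruned ports when the process stops. The port $p_s$ lies outside $Z_r^5$ for $r=s$ and for every $r$ pruned earlier. Hence the child relation makes $P$ a forest.

Taking $b=g_s^4-g_s^2$ in (4) gives
$$\sum_{r\text{ rider of }s}\hat m_r\le80\tau d_s\le m_s/8\qquad(s\in P).\tag{5}$$
The *family* of $r$ consists of $r$ and the descendants reached from it through non-rider children. By (5), its mass is at least $\frac89\hat m_r$.

Let $\Xi$ be the set of remaining ends that lie in no $Z_s^5$ with $s$ good. Define
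$$M_{\rm in}(f)=\sum_{s\text{ light}}\ \sum_{v\in V\cap Z_s^8}(f(v)-f(o_s))^2.$$

**Lemma 3.5.** *We have $\|M_{\rm in}\|_{\mathcal E}\lesssim\theta$. For $t=\tau$, we have $|\Xi|\lesssim J$, and $\Xi$ is empty if the core is tight.*

*Proof.* Call an unpruned $s\in S$ *defective* if there is a nonzero $b_s$, supported in $Z_s^9$ and vanishing at all remaining ends, such that either

- $\|b_s\|^2\ge(t/8)\mathcal E(b_s)$, or
- $s$ is good and $b_s$ violates condition 2.

Any combination $\sum a_sb_s$ extends to an admissible function
$$f=\sum a_sb_s+\sum_{r\in P}c_rg_r^3$$
by setting $c_r=f(p_r)$ in reverse pruning order. The coefficients $c_r$ are constant on families. If $b_s$ violates (4), Lemma 3.4 shows that the families of its riders contribute at least $\frac49\tau a_s^2\mathcal E(b_s)$ to $\|f\|^2$. Together with (3), this gives $\|f\|^2\ge ct\,\mathcal E(f)$, where we may take $c\le1/64$. So at most $N^*(ct)$ ports are defective.

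Put $\Delta=k-|S|+N^*(ct)$. Apply (1) to the eigenfunctions of all cells with eigenvalue at least $t/32$. Every $s\in S$ has at least one, so
$$\#\{(s,i):i\ge2,\ \eta_{s,i}\ge t/32\}\le\Delta.\tag{6}$$

Now let $s$ be unpruned and not defective. We count its remaining ends.

*If $s$ is good, at least two ends lie in $Z_s^5$.* Otherwise either $g_s^1$ or a function violating condition 2 would make $s$ defective.

*If $s$ is bad, at least two ends lie in $Z_s^9$.* This follows from $\beta_s\ge t$.

*If $s$ is bad and $\eta_{s,2}<t/32$, at least three ends lie in $Z_s^9$.* Suppose there are only two. For each, choose $\varphi_i\ge0$ supported in $Z_s^9$ and vanishing at that end, with $\|\varphi_i\|=1$ and $\mathcal E(\varphi_i)\le1/t$. Let $\varphi\ge0$ be the unit top eigenfunction. The component of $\varphi_i$ orthogonal to $\varphi$ has squared norm at most $1/32$, so $\|\varphi_i-\varphi\|\le1/4$. Then $\min(\varphi_1,\varphi_2)$ has norm at least $1/2$ and energy at most $2/t$, which makes $s$ defective.

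Let $u$ be the number of unpruned nondefective ports. There are $2(k-|P|)\le2u+2\Delta$ remaining ends. Hence at most $2\Delta$ of these ports have three ends, and by (6) at most $3\Delta$ of them are bad. Therefore
$$\#\{\text{bad ports}\}\le3\Delta+N^*(ct),\qquad|\Xi|\le8\Delta.$$
At $t=\tau$ we have $\Delta\lesssim J$. For a tight core, $\Delta=N^*(c\theta)-1=0$ when $\Lambda>1/c$.

Finally, take the direct sum over light $s$ of the functions supported in $Z_s^9-o_s$. All its eigenvalues are below $\tau$. By interlacing and the preceding counts, at most $4\Delta+N^*(ct)\lesssim J+N^*(ct)$ of them are at least $t$. Their squares therefore sum to $\lesssim J\tau^2+\sigma^2\lesssim\theta^2$. Lemma 3.4 transfers this bound to $M_{\rm in}$. ∎

From now on we use the pruning with $t=\tau$, so good means light. For $s\in P$, let $v_s=p_r$, where $r$ is the root of the tree containing $s$. These ports lie outside $Z^4_{s'}$ for all $s'\in P$.

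Let $\mu$ be the measure with unit mass on each vertex outside $\bigcup_{s\in P}Z_s^8$, and with mass $m_s$ at $v_s$ for each $s\in P$. Its total mass is $n$. Put
$$\Omega_i=\Xi\cup(K\setminus P)\cup\bigcup_{s\text{ light},\ s\notin P}Z_s^i,\qquad Y(\psi)=\mathcal E(\psi)+\sum_{s\in P}d_s(\psi(v_s)-\psi(s))^2.$$
The next lemma replaces each tree by a star. Each pruned port contributes conductance $d_s$ and mass $m_s$ directly at $v_s$.

**Lemma 3.6.** *On functions that are constant on $\Omega_5$, we have $\|\operatorname{Var}_\mu\|_Y\lesssim\sigma$.*

*Proof.* Obtain $f$ by resetting $\psi$ to $c_s=f(p_s)$ at level $3$ on the pruned cells, in reverse pruning order. All remaining ends lie in $\Omega_5$, so $f$ is admissible.

The error $\delta_s=c_s-\psi(v_s)$ vanishes at roots and is constant on families. For a rider $r$ of $s\in P$,
$$|\delta_r|\le|\delta_s|+|\psi(p_r)-\psi(v_s)|.$$
Apply (4) to $(g_s^4-g_s^2)(\psi-\psi(v_s))$, and use (5) and Lemma 3.2. This gives
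$$\sum_Pm_s\delta_s^2\le\sum_{\text{riders }r}\hat m_r\delta_r^2\le\frac14\sum_Pm_s\delta_s^2+C\tau Y(\psi).$$
Hence $\sum d_s\delta_s^2\lesssim Y(\psi)$, and (2) yields $\mathcal E(f)\lesssim Y(\psi)$.

We have $f=\psi$ outside the sets $Z_s^4$, $s\in P$. For each root $r$, the family of $r$ contains at least $\frac49\hat m_r$ vertices at which $f=\psi(v_r)$. Thus $\operatorname{Var}_\mu(\psi)\le\frac94\operatorname{Var}(f)$. The map $\psi\mapsto f$ is linear, so the lemma follows. ∎

## 4 Constant-Factor Approximation Algorithm

Our solution spends one edge on each port of the core, using the gate when the port is light. By default that edge goes to a common *hub*. We first find a reference level, the *ground*, that replaces the unknown mean in the variance. We then choose which edges to send somewhere other than the hub.

Call a light port *sealed* if $m_s\ge\theta d_s$. Let $P_0$ be the sealed ports of $P$, and let $P_1=P\setminus P_0$. A port is *outer* if it lies outside $K$ and outside $Z_s^2$ for all light $s$.

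Let $\mathcal H(D,\Omega)$ be the space of pairs $(\psi,\alpha)$ with $\psi=0$ on $D$ and $\psi=\alpha$ on $(K\setminus D)\cup\Omega$. Here $\alpha$ is the potential of the hub. The *hub capacity* of a form on this space is its minimum subject to $\alpha=1$.

### 4.1 Choosing the Ground

**Lemma 4.1.** *One can choose $\Omega$, a measure $\nu$, and a form $\Gamma$ in one of the following two ways:*

- *(A) $\Omega=\Omega_7$, $\nu=0$, and $\Gamma=n\alpha^2/\sigma$;*
- *(B) $\Omega=\Omega_6$ and $\Gamma=\nu[\psi]/\sigma$, where $\nu\le\mu$ has mass at least $n/2$, vanishes on $\Omega_7$, and satisfies $\|\operatorname{Var}_\nu\|_{\mathcal E}\lesssim\sigma$ on all functions;*

*so that $\|\mu\|_{X^*}\lesssim\sigma$ on $\mathcal H(P_0,\Omega)$, where*
$$X^*=\mathcal E+\Gamma+\sum_{s\in P_1}d_s(\psi(v_s)-\alpha)^2.$$

*Proof.* Let $\mathcal V$ be the space of functions vanishing on $K\cup\Omega_7$. By Lemma 3.6, $\operatorname{Var}_\mu\le C_0\sigma Y$. Put $\sigma'=8C_0\sigma$. Over node sets $A$ and $w\in\mathcal V$, maximize
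$$\sum_{x\in A}\mu(x)\left(\tfrac14-(1-w(x))^2\right)-\sigma'Y(w).$$

*Suppose the maximum is less than $n/8$.* We choose (A). Taking $A$ to be all nodes shows that every $w\in\mathcal V$ of $\mu$-mean $1$ has $Y(w)\gtrsim n/\sigma$. Hence $\mu[\cdot]\lesssim\sigma Y$ on $\mathcal V$. Apply this to $\psi-\alpha+\alpha\sum_{P_0}g_s^1$. Since $\sum_{P_0}d_s\le n/\theta$, we obtain
$$\mu[\psi]\lesssim\sigma(Y+\Gamma)\quad\text{on }\mathcal H(P_0,\Omega).\tag{7}$$

*Suppose the maximum is at least $n/8$.* We choose (B), with $\nu=\mu|_A$ for a maximizer $(A,w)$. Then $\nu$ has mass at least $n/2$. Optimality in $A$ gives $w\ge1/2$ on the support of $\nu$. Optimality in $w$ gives $0\le w\le1$ and, by Lemma 2.1,
$$Y(w\chi)\le\mathcal E(\chi)+\nu[\chi]/\sigma'.$$
On the hyperplane $\sum\nu w\chi=0$ we therefore have
$$\nu[\chi]\le4\operatorname{Var}_\mu(w\chi)\le4C_0\sigma\mathcal E(\chi)+\tfrac12\nu[\chi].$$
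Consequently $Y(w\chi)\le2\mathcal E(\chi)$ there, and Lemma 3.6 gives $\|\nu\|_{\mathcal E}\lesssim\sigma$ on the hyperplane. The hyperplane is complementary to the constants, so $\|\operatorname{Var}_\nu\|_{\mathcal E}\lesssim\sigma$. Also $\mu[\psi]\lesssim\operatorname{Var}_\mu(\psi)+\nu[\psi]$, so (7) holds again.

In both cases,
$$Y+\Gamma=X^*+\sum_{P_0}d_s\psi(v_s)^2\le X^*+\mu[\psi]/\theta.$$
For large $\Lambda$, (7) now gives $\mu\lesssim\sigma X^*$ and $Y\lesssim X^*$. The forms $\mu$ and $\operatorname{Var}_\mu$ differ by rank one, so Lemma 3.6 completes the proof. ∎

The measure $\nu$ depends on $T^*$. Nevertheless, three nodes determine its mean accurately enough.

**Lemma 4.2.** *From $G$ and $\sigma$ one can compute a list of polynomially many forms that contains a form $X_0\asymp\mathcal E+\Gamma$.*

*Proof.* Include $\mathcal E+n\alpha^2/\sigma$ for case (A). For each triple of nodes $u,u',u''$, put
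$$\varphi=L^\dagger(e_u-e_{u'}),\qquad\xi=(\varphi-\varphi(u''))_+,\qquad\ell=e_u-L\xi,$$
and include $\mathcal E(\psi)+n(\ell^\top\psi)^2/\sigma$.

In case (B), normalize $\nu$ to a probability vector $\bar\nu$, and draw the triple independently from $\bar\nu$. Let $R(x,y)=(e_x-\bar\nu)^\top L^\dagger(e_y-\bar\nu)$. The bound on $\operatorname{Var}_\nu$ says that $\mathbb E R(u,u')^2\lesssim\sigma^2/n^2$.

After adding a constant, $\varphi=R(u,\cdot)-R(u',\cdot)$. Since $\mathcal E(\xi)\le\xi^\top L\varphi\le\xi(u)$,
$$(\ell-\bar\nu)^\top L^\dagger(\ell-\bar\nu)\le R(u,u)-\xi(u)+2\bar\nu^\top\xi\le R(u,u')+\varphi(u'')+2\bar\nu^\top\xi.$$
The right side has expectation at most $8\,\mathbb E|R(u,u')|\lesssim\sigma/n$. So some triple satisfies $n((\ell-\bar\nu)^\top\psi)^2\lesssim\sigma\mathcal E(\psi)$ for all $\psi$. Together with $\operatorname{Var}_\nu\lesssim\sigma\mathcal E$, this gives the equivalence. ∎

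### 4.2 Anchoring Sealed Ports

We twice use the following *transfer*. Let $X=\mathcal E+\Gamma+z[\psi-\alpha]$. Take sealed ports of total mass $m$ whose sets $Z_s^2$ avoid the supports of $z$ and $\nu$, and avoid the set $\Omega$ of the space in question. Adding $\pm\alpha\sum g_s^1$ to $\psi$ moves these ports between potentials $0$ and $\alpha$. It changes $\sqrt X$ by at most $|\alpha|\sqrt{40m/\theta}$. If the hub capacity is at least $160m/\theta$, it therefore changes $X$ by at most a factor of $4$.

Let $q$ be the hub capacity of $X^*$ on $\mathcal H(P_0,\Omega)$. Sort the sealed ports by nondecreasing mass. Let $D$ be the shortest initial segment for which the other sealed ports have total mass at most $\sqrt\Lambda\,\sigma q$. The algorithm tries all initial segments. In case (A), $q\ge n/\sigma$, so $D$ is empty.

Transferring $P_0\setminus D$ to the hub shows that
$$\|\mu\|_{X^*}\lesssim\sigma\quad\text{on }\mathcal H^*=\mathcal H(D\cap P,\Omega),\tag{8}$$
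and that the hub capacity on $\mathcal H^*$ is $\asymp q$. Let $\phi$ attain this capacity, so $0\le\phi\le1$.

Call a light port $s$ *loaded* if $s\notin P$ or $\phi(v_s)>1/2$. By Lemma 3.4 and (8),
$$\sum_{s\text{ loaded}}m_s\le4\mu[\phi]\lesssim\sigma q.\tag{9}$$

**Lemma 4.3.** *In polynomial time one can find outer ports $a_s$, $s\in D$, such that $M_D(\chi)=\sum_Dm_s\chi(a_s)^2$ satisfies $\|M_D\|_{X_0}\lesssim\sigma$ on functions vanishing on $D$.*

*Proof.* Assume $D\ne\emptyset$, so case (B) holds. Let $r(v)=\max\chi(v)^2/X_0(\chi)$ over functions vanishing on $D$. Over probability distributions $(y_{sv})_v$ on the outer ports, one for each $s\in D$, minimize the convex quadratic
$$\Big\|\sum_{s,v}y_{sv}m_s\chi(v)^2\Big\|_{X_0}^2+\sum_{s,v}y_{sv}m_s^2r(v)^2.\tag{10}$$
Under independent sampling, $\mathbb E\|M_D\|_{X_0}^2$ is at most (10). The method of conditional expectations finds an outcome that is at least as good. It remains to exhibit a solution of value $\lesssim\sigma^2$.

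By Lemma 2.1, the map $\chi\mapsto((1-\phi)\chi,0)$ takes values in $\mathcal H^*$ and has $X^*$-energy $\lesssim X_0(\chi)$. Hence (8) gives
$$\sum_{s\text{ unloaded}}m_s^2r(v_s)^2\le\Big\|\sum_{s\text{ unloaded}}m_s\chi(v_s)^2\Big\|_{X_0}^2\lesssim\sigma^2.$$
The ports $v_s$ occurring here are outer. Send each unloaded $s\in D$ to $v_s$.

The last port of $D$ and the sealed ports outside $D$ have total mass greater than $\sqrt\Lambda\,\sigma q$. Call the unloaded ones among them *donors*. By (9), for large $\Lambda$ their total mass is at least that of all loaded ports. Each donor is at least as heavy as every port of $D$.

Send each loaded $s\in D$ to $v_{s'}$, where the donor $s'$ is chosen with probability proportional to its mass. This adds to each part of (10) at most a constant times the corresponding sum for the donors. ∎

### 4.3 Rerouting Technique

Let $\rho$ have unit mass on each vertex that lies in no $Z_s^8$ with $s$ light. Let $m_H$ be the total mass of the light ports outside $D$. On $\mathcal H=\mathcal H(D,\emptyset)$, define
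$$M_0=\rho[\psi]+m_H\alpha^2,\qquad b_v=\psi(v)-\alpha.$$
On the subspace $\mathcal H_0$ where $\alpha=0$, define
$$A_t=X_0+\rho/t,\qquad\omega(v)=\min\{X_0(\chi):\chi(v)=1\}.$$
For every outer port $v$ and every $t\ge\tau$,
$$\min\{A_t(\chi):\chi(v)=1\}\asymp\omega(v).\tag{11}$$
Indeed, take the pointwise minimum of the minimizers for $\mathcal E+\Gamma$ and for $\kappa_\tau(v)$, and apply Lemma 3.3(1).

For a form $H$, let $\operatorname{ex}_t(H)=\sum_i(\lambda_i-t)_+$, where the $\lambda_i$ are its eigenvalues relative to $A_t$ on $\mathcal H_0$. This is convex in $H$. Sums over $t$ range over $\tau,2\tau,\dots,\theta$.

The next lemma trims the conductances of the optimal solution. The trimmed conductances retain their benefit, and their burden can be measured against the fixed forms $A_t$. The proof is in Appendix A.2.

**Lemma 4.4.** *There are numbers $z'_s\in[0,d_s]$ for $s\in P_1$, positive only when $v_s$ is outer, such that the forms*
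$$X'=\mathcal E+\Gamma+\sum_{x\in\Xi}\omega(x)b_x^2+\sum_sz'_sb_{v_s}^2,\qquad H_t=\sum_{s:\,m_s>td_s}\frac{m_s}{d_s}z'_sb_{v_s}^2$$
*have the following properties.*

1. *$\|M_0\|_{X'}\lesssim\theta$ on $\mathcal H$.*
2. *$\|H_\tau\|_{A_\tau}\lesssim\theta$ and $\sum_tt\operatorname{ex}_t(cH_t)\lesssim\theta^2$.*
3. *The ports with $z'_s>0$ split into fine and coarse ports. Every fine port has $m_s\le\tau\omega(v_s)$, and*
$$\sum_{\rm fine}\big(m_s/\omega(v_s)\big)^2\lesssim\theta^2,\qquad\sum_{\rm coarse}z'_s/\omega(v_s)\lesssim J.$$

A rerouted port supplies its conductance only if enough of its neighbors stay in place. Let $W_{ss'}$ be the weights of the Schur complement on $K$, so that $d_s=\sum_{s'\ne s}W_{ss'}$. The next lemma, proved in Appendix A.3, finds ports that can all be rerouted together and can substitute for the others.

**Lemma 4.5.** *In polynomial time one can find a set $U$ of unsealed light ports with the following properties.*

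1. *For all real $(c_s)$, we have $\sum_{s\ne s'\in U}W_{ss'}c_sc_{s'}\le\frac12\sum_Ud_sc_s^2$, where the first sum is over ordered pairs.*
2. *There are $\pi_{ss'}\ge0$, for $s$ unsealed and light and $s'\in U$, with $\sum_{s'}\pi_{ss'}d_{s'}=d_s$ and $\sum_s\pi_{ss'}\lesssim1$. If $\pi_{ss'}>0$, then $m_{s'}\le m_s$ and $d_{s'}\gtrsim d_s$.*

If the core is tight, then $\Xi$ and $P_1$ are empty, so $X'=\mathcal E+\Gamma$. The same identity holds if there are no outer ports. In these cases we skip the rest of this subsection and put $\hat X=X_0$, $\hat M=0$, and $U'=\emptyset$. The conclusions of Lemma 4.6 then follow from Lemma 4.4(1).

Otherwise put $j=(J/4-1)/3$, a nonnegative integer. We first choose one *spare* outer port $x_0$ such that
$$\omega(v)b_v^2\lesssim X_1:=X_0+\omega(x_0)b_{x_0}^2\quad\text{for all outer }v.\tag{12}$$
To do so, write $\psi=\chi+\alpha\varphi$, where $\chi\in\mathcal H_0$ and $(\varphi,1)$ is $X_0$-orthogonal to $\mathcal H_0$. Then $b_v=\chi(v)-\alpha(1-\varphi(v))$ and $\omega(v)\chi(v)^2\le X_0$. Choosing $x_0$ to maximize $\omega(v)(1-\varphi(v))^2$ gives (12).

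Introduce variables $x_v\ge0$ for outer $v$, and $y_{sv}\ge0$ for $s\in U$ and outer $v$ with $m_s\le\tau\omega(v)$. Define
$$X=X_1+\sum_vx_v\omega(v)b_v^2+\sum_{s,v}y_{sv}d_sb_v^2,\qquad M^t=\sum_{s,v:\,m_s>td_s}y_{sv}m_sb_v^2.$$
Note that $M^\tau$ includes all pairs. Subject to $\sum_vx_v\le j$ and $\sum_vy_{sv}\le1/4$ for each $s$, minimize
$$\|M_0\|_X^2+\|M^\tau\|_{A_\tau}^2+\sum_tt\operatorname{ex}_t(M^t)+\sum_{s,v}y_{sv}\big(m_s/\omega(v)\big)^2.\tag{13}$$
This is a convex program. The ellipsoid method solves it within additive error $\theta^2$ in polynomial time.

Round the solution with independent choices. Each $s\in U$ chooses $a_s=v$ with probability $y_{sv}$, and otherwise chooses nothing. Let $U'$ be the set of ports that make a choice. Also make $j$ draws, each selecting $v$ with probability $x_v/j$. Put
$$\hat X=X_1+\sum_{\text{draws }v}\omega(v)b_v^2+\sum_{U'}d_sb_{a_s}^2,\qquad\hat M=\sum_{U'}m_sb_{a_s}^2.$$
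Write $W(\cdot,\cdot)$ for the total weight between two sets.

**Lemma 4.6.** *With probability at least $1/4$,*
$$\|M_0+\hat M\|_{\hat X}\lesssim\theta\qquad\text{and}\qquad W(U',D)\le\tfrac12W(K\setminus D,D).$$

*Proof.* *The program has value $\lesssim\theta^2$.* For a small constant $c'$, take
$$y_{s'v}=c'\sum_{s\text{ fine},\ v_s=v}\pi_{ss'}\frac{z'_s}{d_s},\qquad x_v=c'\Big(\mathbf 1_\Xi(v)+\sum_{s\text{ coarse},\ v_s=v}\frac{z'_s}{\omega(v)}\Big).$$
If $j\ge1$, then $J\le16j$, so this is feasible by Lemmas 3.5, 4.4 and 4.5. If $j=0$, take $x=0$ instead. Then $J=4$, and by (12) the omitted terms are $\lesssim X_1$. In either case $X\gtrsim X'$, which bounds the first term of (13).

Lemma 4.5(2) implies $\sum_{s'}\pi_{ss'}\lesssim1$ and $M^t\le Cc'H_{\max(\tau,t/C)}$, with $C$ a power of two. Also $A_t\ge A_{\max(\tau,t/C)}/C$. For small $c'$, Lemma 4.4 bounds the other three terms.

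*Any solution of this value has $\|M^\tau\|_X\lesssim\theta$.* We have $M^\tau\le tX+M^t$, and $A_t\le X+M_0/t$ on the hyperplane $\mathcal H_0$. For $t=\tau,2\tau,\dots,\theta$, restrict to a subspace of $\mathcal H_0$ on which $M_0\le tX$ and $M^t\le2tA_t$. This gives
$$N(M^\tau,X;6t)\le1+N(M_0,X;t)+\operatorname{ex}_t(M^t)/t.$$
For $t<\tau$, the same reasoning gives
$$N(M^\tau,X;3t)\le1+N(M_0,X;\tau)+N(M^\tau,A_\tau;t).$$
Finally, $M^\tau\le\theta X$ because the ports of $U$ are unsealed. Integration proves the claim.

*Rounding.* Let $M=M_0+M^\tau$. Condition on all choices but one, and use coordinates in which the resulting energy form is the identity. The remaining choice adds a matrix $aa^\top$. Since $d_s\le m_s/\tau\le\omega(v)$, (12) gives $|a|^2\le C$. As in the marginal formula of [1], the squared norm of $M$ decreases by
$$\frac{2|Ma|^2}{1+|a|^2}-\frac{(a^\top Ma)^2}{(1+|a|^2)^2}\ge\frac{|Ma|^2}{1+C}.$$
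By convexity, adding $\mathbb E[aa^\top]/(2+2C)$ instead decreases it by at most $\mathbb E|Ma|^2/(1+C)$. Replacing the random choices one at a time therefore gives
$$\mathbb E\|M\|_{\hat X}^2\lesssim\|M\|_X^2\lesssim\theta^2.$$
Independence and (12) also give
$$\mathbb E\|\hat M-M^\tau\|_{X_1}^2\lesssim\sum y_{sv}\big(m_s/\omega(v)\big)^2\lesssim\theta^2.$$
Since $\hat X\ge X_1$, Markov's inequality gives the first conclusion with probability at least $3/4$. Each port is rerouted with probability at most $1/4$, so the second conclusion holds with probability at least $1/2$. ∎

### 4.4 From Ports to Edges

Identify $o_s$ with $a_s$ for every $s\in D\cup U'$. Identify with one another all other gates of light ports, all nonlight ports of $K$, the spare port, and the drawn ports. Call their class the *hub class*. Let $\mathcal F$ be the space of functions respecting these identifications.

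The hub class is nonempty. This is clear if there is a spare port. If there are no outer ports, then $D$ is empty by Lemma 4.3.

It remains to exclude a tight core with $D=K$. In that case (B) holds and all $k+1$ ports are light. Some nonzero $f=\sum c_sg_s^3$ is admissible, and $\|f\|^2\ge\theta\mathcal E(f)$. This function vanishes on the support of $\nu$. By admissibility, it also vanishes on the cell of each $s\in P$ with $v_s$ in that support. Hence it vanishes on at least $n/2$ vertices. This gives $\|f\|^2\le2\operatorname{Var}(f)\le2\sigma\mathcal E(f)$, a contradiction.

**Lemma 4.7.** *If the conclusions of Lemma 4.6 hold, then $\|\operatorname{Var}\|_{\mathcal E}\lesssim\theta$ on $\mathcal F$.*

*Proof.* Let $f\in\mathcal F$ have value $\alpha$ on the hub class. Shift $f$ so that $\alpha=0$ in case (A), and so that its $\nu$-mean is zero in case (B). Then $\Gamma\lesssim\mathcal E(f)$. Resets at level $1$ on light cells change neither $\Gamma$ nor the values at outer ports.

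Put $c_s=f(o_s)$ for light $s$, and $c_s=f(s)$ for the other $s\in K$. By Lemma 3.4, $\sum d_s(c_s-f(s))^2\lesssim\mathcal E(f)$.

Obtain $\chi$ by resetting $f$ to $0$ at level $1$ on the cells of $D$. By (2) and Lemma 4.3,
$$X_0(\chi)\lesssim\mathcal E(f)+\sum_Dd_sc_s^2,\qquad\sum_Dd_sc_s^2\le M_D(\chi)/\theta\lesssim X_0(\chi)/\Lambda.$$
For large $\Lambda$, both left sides are $\lesssim\mathcal E(f)$.

Let $\mathcal W$ be the Schur complement form on $K$. It satisfies $\mathcal W(a)\le2\sum d_sa_s^2$, so $\mathcal W(c)\lesssim\mathcal E(f)$. This remains true after replacing $c$ by $0$ on $D$. The edges between $D$ and $K\setminus(D\cup U')$ then show, by Lemma 4.6, that
$$W(K\setminus D,D)\alpha^2\lesssim\mathcal E(f).$$
We may therefore replace $c$ by $\alpha$ on $D$ instead. After this replacement $c-\alpha$ is supported on $U'$. Lemma 4.5(1) gives $\sum_{U'}d_s(c_s-\alpha)^2\lesssim\mathcal E(f)$.

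Obtain $\psi$ by resetting $\chi$ to $\alpha$ at level $1$ on the remaining light cells. Then $(\psi,\alpha)\in\mathcal H$, and the preceding estimates give $\hat X(\psi,\alpha)\lesssim\mathcal E(f)$. Finally,
$$\operatorname{Var}(f)\le\|f\|^2\le2M_{\rm in}(f)+2M_D(\chi)+4(M_0+\hat M)(\psi,\alpha).$$
All maps used are linear. Lemmas 3.5, 4.3 and 4.6 bound the three terms. ∎

**Lemma 4.8.** *One can find $T\subseteq Q$ with $|T|=k$ such that every $f$ on $V$ extends linearly to an element of $\mathcal F$ with $\mathcal E(f)\lesssim f^\top L_Tf$.*

*Proof.* For $s\in D\cup U'$ with $a_s$ outside the hub class, join the vertices of $o_s$ and $a_s$.

Consider the ports of the hub class other than the drawn ones, keeping $x_0$. Choose one, with vertex $r$, and join $r$ to the vertices of the others. So far we have used $|K|$ edges if there is a spare port, and $|K|-1$ otherwise.

Suppose there are $j_0\ge1$ further distinct drawn ports. Note that $j_0\le\min(j,n^2)$. Choose vertex sets $V_1$ and $V_2\ni r$ with
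$$|V_1|=\min(j_0,n),\qquad|V_2|=\lceil j_0/|V_1|\rceil.$$
List the drawn ports grouped by vertex, and join their vertices cyclically to the vertices of $V_1$. Join $V_1$ completely to $V_2$. This uses at most $3j$ edges. If $j_0=0$, put $V_2=\{r\}$.

By Lemma 3.3(3), the total is at most $k$. Each vertex pair is used $O(1)$ times. Deleting loops, repeated edges and edges of $G$ therefore loses only a constant factor in the Laplacian form. Add arbitrary nonexistent edges to reach exactly $k$.

Give the hub class the mean value $\alpha$ of $f$ on $V_2$. Give each other identified gate the value at the vertex of $a_s$, and give every remaining port the value at its own vertex.

The complete bipartite graph controls $|V_2|\sum_{V_1}(f-\alpha)^2$. Each vertex of $V_1$ serves at most $|V_2|$ drawn ports, so the energy at the drawn ports is controlled. For the other hub ports, either $\alpha=f(r)$ and their own edges suffice, or $V_1=V$ and the bipartite graph suffices. Each remaining gate is controlled by its own edge. ∎

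> **Algorithm 1: ExactBudget$(G,k)$**
>
> 1. For each power of two $\sigma\in[1/n,2n^2]$, compute the core, its gates, and the set $U$.
> 2. For each form $X_0$ of Lemma 4.2 and each initial segment $D$ of the sealed ports:
>    - anchor $D$ by Lemma 4.3;
>    - if the core is not tight and outer ports exist, solve and round (13);
>    - construct $T$ by Lemma 4.8.
> 3. Discard runs that fail, exceed their polynomial time bound, or need more than $k$ edges.
> 4. Return the remaining set with the smallest $B(G_T)$, or any feasible set if none remains.

*Proof of Theorem 3.1.* There are polynomially many runs, and one of them uses the correct $\sigma$, $X_0$ and $D$. With probability at least $1/4$, Lemmas 4.6–4.8 give for that run
$$B(G_T)=n\|\operatorname{Var}\|_{L_T}^2\lesssim n\Lambda^2\sigma^2\le4\Lambda^2B(G_{T^*}).$$
The number $\Lambda$ is an absolute constant. Repeating the algorithm $3n$ times and keeping the best set reduces the failure probability to at most $2^{-n}$. ∎

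## 5 Related Work

**Biharmonic Distance.** Biharmonic distance was introduced in [2] and related to second-order consensus in [4]. Siami and Motee [5] studied edge addition for general spectral performance measures. Problem 1 and the marginal formula used in our rounding come from Zhou and Zhang [1]. Their greedy guarantee concerns the decrease $B(G)-B(G_T)$, whereas ours concerns the final value. We know of no earlier constant-factor approximation of that value with exactly $k$ edges.

**Optimization via Edge Addition.** Minimizing the Kirchhoff index [6] by adding edges is NP-hard [7], and the final-value ratio of greedy selection is unbounded for it [10]. Yalamanchili and Bhaskara [8] obtained an $O(1/\epsilon)$ factor for average effective resistance, using $(2+\epsilon)k$ edges and an additive error of $2$. For algebraic connectivity, Kolla et al. [11] gave a guarantee that depends on the optimum. Yalamanchili and Bhaskara [9] improved it to a constant factor with $O(k)$ edges.

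**Techniques.** Our construction of the core follows the idea of determinant-based local search [8, 14]. Trimming an optimal solution to fit a convex relaxation appears at a single scale in [9], through parallel sums. That paper also removes repeated edges by routing through auxiliary vertices. Appendix A.2 uses Maz'ya's dyadic truncation method [13], and Appendix A.3 uses the rounding theorem of Karp et al. [12].

## 6 Conclusion

We showed that the minimum total biharmonic distance obtainable by adding $k$ edges to a connected unweighted graph can be approximated within an absolute constant, using exactly $k$ edges. The algorithm is not intended to compete in speed with the heuristics of [1], and it needs all nonexistent edges to be available. Open questions include the best possible constant, a nearly linear-time algorithm with the same guarantee, and restricted candidate sets.

## A Appendix

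### A.1 Proof of Lemma 3.3

Define the *ratio* of a port $x$ with respect to $K$ as $r=\kappa_\tau(x)/\operatorname{cap}(x,K-x)$. Let $I_V$ be the diagonal indicator of $V$. With the subscript $-K$ denoting deletion of rows and columns, put
$$\Psi(K)=\log\det L_{-K}-\log\det(L+I_V/\tau)_{-K}.$$
Adding $x$ increases $\Psi$ by the logarithm of the quotient of its capacities to $K$ with and without the term $\|f\|^2/\tau$. The former capacity lies between $\max(\kappa_\tau,\operatorname{cap})$ and $\kappa_\tau+\operatorname{cap}$. For the upper bound, take the minimum of the two minimizers. So the increase lies between $\log\max(1,r)$ and $\log(1+r)$.

Starting from one port, repeatedly add a port of ratio above $50\gamma$ or remove a port of ratio below $20\gamma$. Additions are at least as numerous as removals, so $p$ additions raise $\Psi$ by a net amount of at least $p\log2$. Since
$$-n\log(1+\operatorname{poly}(n)/\tau)\le\Psi\le0,$$
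the process stops in polynomial time. Call its result $K_\tau$. All its ports are strong, so $|K_\tau|\le k+N^*(\tau)$. A second port at an occupied vertex has ratio at most $2$ and is never added.

We have $|K_\theta|\le k+1$. If equality holds, return this tight core.

Otherwise take the first $i\ge1$ with $|K_\tau|>k+1-J$, where $\tau=\theta/2^i$ and $J=4^i$. Then
$$|K_{2\tau}|\le k+1-J/4,\qquad|K_\tau|\le k+1+J.$$
Every set larger than $K_{2\tau}$ has a member $s$ whose cell misses $K_{2\tau}$. For that member,
$$\kappa_\tau(s)\le2\kappa_{2\tau}(s)\le100\gamma\operatorname{cap}(s,K_{2\tau})\le2000\gamma d_s.$$

Put $a=2000\gamma$ and $b=(1+50\gamma)(1+a)^2$. Run a second search from $K_\tau$. Add a port of ratio above $b$ whenever one exists. Otherwise, if the size exceeds $k+1-J/4$, remove a member of ratio at most $a$. Stop when neither step applies.

The function $\Psi$ is increasing, and ratios decrease as the set grows. Hence after $p$ additions and $p'$ removals,
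$$p\log b-p'\log(1+a)\le\Psi(K\cup K_\tau)-\Psi(K_\tau)\le p\log(1+50\gamma).$$
Thus $p\le p'/2$. The size bounds give $p'-p\le2J$, so $p'\le4J$ and $p\le2J$. The search therefore stops, and items 1 and 3 hold.

Consider a member of $K_\tau$ that was not removed and whose original cell received no added port. Its value $d_s$ grew by at most a factor of $20$, by Lemma 3.2, so it remains strong. This proves item 2. ∎

### A.2 Proof of Lemma 4.4

**Step 1: the comparison forms.** Unloaded ports of $P_1$ satisfy $m_s\le4\theta d_s(1-\phi(v_s))^2$. Together with (9) and the definition of $D$, this gives $m_H\lesssim\theta q$. By (8), the form
$$M^*=M_0+\sum_{P_1}m_sb_{v_s}^2\le2\mu+3m_H\alpha^2$$
satisfies $\|M^*\|_{X^*}\lesssim\theta$ on $\mathcal H^*$. Put $n^*(t)=N(M^*,X^*;t/2)$, so that $\int tn^*(t)\,dt\lesssim\theta^2$.

Let $X_t^*$ be $X^*$ without the terms having $m_s>td_s$. Let $M_t^*$ be $M_0$ plus the terms $m_sb_{v_s}^2$ of those ports. If $M_t^*\ge tX_t^*$ at a vector, then $2M^*\ge tX^*$ at that vector. Hence
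$$N(M_t^*,X_t^*;t)\le n^*(t).\tag{14}$$

**Step 2: the weights.** Let $t_i=2^i\tau$. Class $i\ge1$ consists of the $s\in P_1$ with $t_{i-1}<m_s/d_s\le t_i$. These classes cover $P_1$, and are empty when $t_i>\theta$. Let $z_i$ be the measure that places $d_s$ at $v_s$ for each $s$ in class $i$.

For $t\ge\tau$, give the network three kinds of terminals:

- The *hub* consists of the nodes whose value is $\alpha$ in $\mathcal H^*$.
- The *ground* contains $D\cap P$ and is joined to each node $x$ by conductance $\nu(x)/\sigma$. In case (A), it is joined to the hub by conductance $n/\sigma$.
- Each vertex in the support of $\rho$ has a *copy*, joined to it by conductance $1/t$.

Add the conductances $z_1+\dots+z_i$ to the hub. Let $w_i^t$ be the potential that is $0$ at the hub and $1$ at all other terminals. It is nonincreasing in both $i$ and $t$. For $s$ in class $i$, define
$$z'_s=d_s\,w_{i-1}^{t_i}(v_s)\,w_i^{t_i}(v_s).$$
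If $z'_s>0$, then $v_s\notin\Omega$, so $v_s$ is outer.

**Step 3: proof of item 1.** We first work on $\mathcal H(D\cap P,\emptyset)$. Reset $\psi$ to $\alpha$ on the unpruned light cells, at level $7$ in case (A) and level $6$ in case (B). This preserves $M_0$ and $\Gamma$, and does not increase $|\psi-\alpha|$. By (2), it increases $X'$ by at most a constant factor. We may thus assume $\psi=\alpha$ on $\Omega\setminus\Xi$.

For $t\le\tau$, impose $\psi=\alpha$ on $\Xi$ as well. Since $X_t^*=\mathcal E+\Gamma$, (14) gives
$$N(M_0,X';Ct)\le n^*(t)+|\Xi|.\tag{15}$$

Now let $t=t_I$, and drop the superscript $t$. Give the hub the value $\alpha$, the ground the value $0$, and the copy of each $x$ the value $\psi(x)$. Let $f$ be the harmonic extension with classes $1,\dots,I$ present. We claim that
$$X_t^*(f)+\rho[f-\psi]/t\lesssim X'(\psi).\tag{16}$$

The left side is the Schur complement form on the terminals. Compare it with the *soft network*, which has no classes and in which each $x\in\Xi$ is joined to the hub by conductance $\omega(x)$ instead of belonging to it. The Schur form of the soft network is at most $X'(\psi)$. Its weights between non-hub terminals are at least as large as ours.

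Let $\lambda_a$ be the vector of conductances from a non-hub terminal $a$ to the nonterminal nodes. Apart from the direct edge in case (A), our weight between $a$ and the hub is
$$\langle\lambda_a,1-w_0\rangle+\langle\lambda_a,w_0-w_I\rangle.$$
By (11), a random walk in the soft network started in $\Xi$ reaches the hub before the other terminals with probability at least $c$. By the maximum principle, the first term is at most a constant times the soft weight.

Put $\zeta=|\psi-\alpha|$, on both nodes and terminals. It remains to prove
$$\sum_a\zeta(a)^2\langle\lambda_a,w_0-w_I\rangle\lesssim X'(\psi).\tag{17}$$
Let $G_i$ be the Green matrix on nonterminal nodes with the first $i$ classes present. Then
$$w_{i-1}-w_i=G_{i-1}(z_iw_i).$$
For $u>0$, let $\mathcal A$ be the set of terminals with $\zeta>2u$, and put $\lambda_{\mathcal A}=\sum_{a\in\mathcal A}\lambda_a$. Let $\mathcal B$ be the set of nonterminal nodes with $\zeta\le u$. Split each $z_iw_i$ into its parts outside and inside $\mathcal B$.

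Since $G_{i-1}\lambda_{\mathcal A}\le w_{i-1}$ and $t\ge t_i$, the parts outside $\mathcal B$ contribute at most
$$\sum_{i\le I}\sum_{v\notin\mathcal B}z_i(v)w_i(v)w_{i-1}(v)\le\sum_{s:\,\zeta(v_s)>u}z'_s$$
to $\langle\lambda_{\mathcal A},w_0-w_I\rangle$.

The parts inside $\mathcal B$ give the function $p=\sum_{i\le I}G_{i-1}(\mathbf 1_{\mathcal B}z_iw_i)\le1$. It vanishes at the terminals and is subharmonic off $\mathcal B$ in the network without classes. By the maximum principle, $\langle\lambda_{\mathcal A},p\rangle$ is at most the Schur weight between $\mathcal A$ and $\mathcal B$ when the nodes of $\mathcal B$ are also terminals.

This weight is unchanged if the hub nodes are treated as separate terminals. It is therefore at most $u^{-2}$ times the energy of
$$\zeta_u=\min\{u,(\zeta-u)_+\}.$$
Over all $u\in2^{\mathbb Z}$, these energies sum to at most the energy of $\zeta$, which is at most $\mathcal E(\psi)+\Gamma$. Multiplying the two estimates by $u^2$ and summing over $u\in2^{\mathbb Z}$ proves (17), and hence (16).

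If $M_0(\psi)\ge CtX'(\psi)$ with $C$ large, then (16) gives
$$M_0(f)\ge M_0(\psi)/4\ge tX_t^*(f).$$
Thus $N(M_0,X';Ct)\le n^*(t)$ for every $t=t_I$. With (15) and $|\Xi|\tau^2\lesssim\theta^2$, this proves $\|M_0\|_{X'}\lesssim\theta$ on $\mathcal H(D\cap P,\emptyset)$.

Taking $t=\theta$ in (16) shows that $X'$ has hub capacity $\gtrsim q$. By (9), the ports of $D\setminus P$ have mass $\lesssim\sigma q$. For large $\Lambda$ we may transfer them to potential $0$. This leaves $M_0$ unchanged and proves item 1.

**Step 4: proof of item 2.** Let $t=t_I$ and $w=w_I^t$. Ports in classes above $I$ satisfy $z'_s\le d_sw(v_s)^2$. For $\chi\in\mathcal H_0$, Lemma 2.1 therefore gives
$$H_t(\chi)\le M_t^*(w\chi),\qquad X_t^*(w\chi)\lesssim A_t(\chi).$$
For $t<\tau$, the same argument applies with $w_0^\tau$ and $A_\tau$. By (14),
$$N(H_t,A_{\max(t,\tau)};Ct)\le n^*(t).\tag{18}$$

Next fix a class $i$, and let $z_i'$ be the measure with its weights $z'_s$. Put $\lambda=\rho/t_i+\nu/\sigma$ and $p=1-w_i^{t_i}$. Off $K$ we have $(L+\lambda)p\ge z_iw_i^{t_i}\ge z'_i$. Since $0\le p\le1$, the nonnegative matrix $(L+\lambda)_{-K}^{-1}\operatorname{diag}(z'_i)$ has row sums at most $1$. Its eigenvalues are therefore at most $1$, and
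$$z'_i[\chi]\lesssim A_{t_i}(\chi).\tag{19}$$

For dyadic scales $\tau\le t\le t'$, summing (19) geometrically gives $H_t\le H_{t'}+Ct'A_t$. Since $A_{t'}\le A_t$, (18) implies
$$N(H_t,A_t;C't')\le n^*(t').$$
Together with (18) for $t<\tau$, this gives $\|H_\tau\|_{A_\tau}\lesssim\theta$. It also gives
$$\sum_tt\operatorname{ex}_t(H_t/C')\le\sum_tt\sum_{t_i\ge t}t_in^*(t_i)\lesssim\theta^2.$$

**Step 5: proof of item 3.** On $\mathcal H_0$, consider the untrimmed form $H(\chi)=\sum_{z'_s>0}m_s\chi(v_s)^2$.

If $\chi$ vanishes on $\Xi$, reset it to $0$ at level $5$ on the unpruned light cells. The result $\chi'$ vanishes on $K\cup\Omega_5$. It agrees with $\chi$ at the ports occurring in $H$, because they lie outside $\Omega_6$. Hence
$$H(\chi)\le\mu[\chi'],\qquad Y(\chi')\lesssim A_\tau(\chi)+\mu[\chi']/\tau.$$
For $t\le\tau$, it follows that
$$N(H,A_\tau;t)\le|\Xi|+1+N(\operatorname{Var}_\mu,Y;ct).$$
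By Lemmas 3.5 and 3.6, $H$ has $O(J)$ eigenvalues that are at least $\tau$. The squares of its other eigenvalues sum to $\lesssim\theta^2$.

Work in the inner product $A_\tau$. Let $\Pi$ project onto the eigenvectors with eigenvalue at least $\tau$. Let $\xi_s$ represent evaluation at $v_s$, so $|\xi_s|^2\asymp1/\omega(v_s)$ by (11). Call $s$ *fine* if
$$|\Pi\xi_s|^2\le|\xi_s|^2/2\qquad\text{and}\qquad m_s\le\tau\omega(v_s),$$
and *coarse* otherwise.

Over the ports satisfying the first condition,
$$\sum\big(m_s/\omega(v_s)\big)^2\lesssim\sum m_s^2|(I-\Pi)\xi_s|^4\lesssim\theta^2.$$
This is the required bound for fine ports. It also shows that only $O(J)$ of these ports fail the second condition. Each of those has $z'_s/\omega(v_s)\lesssim1$ by (11) and (19).

Over the ports failing the first condition,
$$\sum\frac{z'_s}{\omega(v_s)}\lesssim\sum z'_s|\Pi\xi_s|^2\le\frac{\operatorname{Tr}(\Pi H_\tau)}{\tau}\le\frac{\sqrt{\operatorname{rank}\Pi}\,\|H_\tau\|_{A_\tau}}{\tau}\lesssim J.$$
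This proves item 3. ∎

### A.3 Proof of Lemma 4.5

We use the following rounding theorem [12]. Suppose that in every column of a real matrix $A$, the positive entries sum to at most $\epsilon$ and the negative entries sum to at least $-\epsilon$. Then the entries of any vector $x$ can be rounded up or down, in polynomial time, so that every entry of $Ax$ increases by less than $\epsilon$.

Put $\epsilon=1/112$. Process the unsealed light ports in order of nondecreasing mass. Reject $s$ if its total weight to previously accepted ports $s'$ with $d_{s'}\ge\epsilon d_s$ exceeds $\epsilon d_s$. Otherwise accept it.

Distribute the conductance $d_s$ of a rejected port among those ports $s'$, in proportion to $W_{ss'}$. Each $s'$ receives at most $\sum_sW_{ss'}/\epsilon\le d_{s'}/\epsilon$ in total.

Divide the accepted ports into dyadic classes according to $d_s$, keeping their order. Put the first port of each class in $U$. Divide the rest of each class into consecutive groups of $1/\epsilon$ ports, with a possibly incomplete last group. Give each port $s'$ in a complete group a variable of value $\epsilon$.

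The matrix has two kinds of rows:

- For each accepted $s$, a row with entries $W_{ss'}/d_s$ at the ports with $d_{s'}<\epsilon d_s$.
- For each complete group, a row with entries $-\epsilon$ on that group.

The column conditions hold because $\sum_sW_{ss'}\le d_{s'}$. Add to $U$ the ports rounded to $1$. Every complete group then contains a member of $U$, and every row of the first kind has value at most $2\epsilon$.

Pass the conductance held by each port in a group to a selected port of the preceding group. For the first group, use the first port of the class. Each receiver is no heavier than the sender, has $d$ within a factor of $2$, and serves $O(1/\epsilon)$ senders. Composing the two assignments proves item 2.

For $s\in U$, consider its weight to earlier members of $U$. Those with $d_{s'}\ge\epsilon d_s$ contribute at most $\epsilon d_s$, because $s$ was accepted. The other rounded ports contribute at most $2\epsilon d_s$. The other first ports of classes contribute at most $4\epsilon d_s$, by a geometric sum. Cauchy–Schwarz now gives
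$$\sum_{s\ne s'\in U}W_{ss'}c_sc_{s'}\le2\sqrt{7\epsilon}\sum_Ud_sc_s^2=\frac12\sum_Ud_sc_s^2,$$
which is item 1. ∎
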